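# Recoverability of Radio Map Tensors via Posterior Sampling: A Short Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio map estimation reconstructs a spatio-spectral tensor from noisy spectra measured at randomly placed sensors. Xu, Shrestha, and Fu recently showed that a draw from the posterior of the tensor's latent factors recovers the map with high probability. Their proof compares mixtures of measurement distributions through a hypothesis test and two concentration inequalities. This paper proves the same guarantee by exchanging the ground truth with the posterior draw and bounding one exponential moment. The argument is elementary and self-contained, and it covers perfect and imperfect samplers with the original constants. It also lowers the accuracy factor in the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-2}$ and removes the support condition on imperfect samplers.

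## I. Introduction

A radio map records received power over space and frequency. Sensors observe it at a limited number of locations, so estimating the map is a tensor completion problem. The `FactorDPS` method of Xu, Shrestha, and Fu [1] places diffusion priors on each emitter's spatial and spectral factors and outputs an approximate posterior sample. The main theoretical result of [1] bounds the number of sensors needed for such a sample to be accurate. It is stated for exact samplers [1, Theorem 1] and for samplers that are accurate in total variation (TV) [1, Theorem 2].

**Challenges.** A posterior sample depends on the noise and the sensor locations, so concentration bounds for fixed signals do not apply to it directly. Following Jalal et al. [2], the proof in [1] handles this dependence by splitting the prior into pieces and showing that distant pieces induce distinguishable measurements. Most of its length goes into that reduction and the resulting testing problem.

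**Contributions.** This paper gives a proof that needs neither step.

▶ *A Symmetry Argument:* We compare how well the ground truth and the sample fit the data after both are rounded to a net. The difference has a symmetric distribution, even on the failure event. This bounds the failure probability by a sum of Gaussian exponential moments in which the sample no longer appears.

▶ *Recoverability at Full Strength:* We deduce Theorems 1 and 2 and Corollary 1 of [1] as stated there, using no result from that paper. The same proof gives a smaller sample complexity under fewer assumptions.

**Notation:** We write $[n]=\{1,\ldots,n\}$. The symbols $\circ$, $\mathbb 1(\cdot)$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ stand for the outer product, the indicator, and the Euclidean and Frobenius norms. A norm without a subscript is the root mean square: $\|\boldsymbol v\|\triangleq\|\boldsymbol v\|_2/\sqrt d$ for $\boldsymbol v\in\mathbb R^d$. A finite set $\mathbb M$ is an $\eta$-*net* of $\mathbb A$ if each point of $\mathbb A$ is within distance $\eta$ of $\mathbb M$. The distance is $\|\cdot\|$ unless another is specified.

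## II. Background

### A. Problem Statement

A radio map on an $I\times J$ grid with $K$ frequency bands is a vector $\boldsymbol x\in\mathbb R^{IJK}$. Its *fiber* $\boldsymbol x_\ell\in\mathbb R^K$ is the spectrum at location $\ell\in[IJ]$, so that

$$\|\boldsymbol x\|^2=\frac1{IJ}\sum_{\ell=1}^{IJ}\|\boldsymbol x_\ell\|^2. \tag{1}$$

With $R$ emitters, the map is generated from the latent factors $\boldsymbol z=(\boldsymbol S_r,\boldsymbol c_r)_{r=1}^R$ by

$$\boldsymbol h(\boldsymbol z)\triangleq{\rm vec}\Big(\sum_{r=1}^R\boldsymbol S_r\circ\boldsymbol c_r\Big),\qquad \boldsymbol S_r\in\mathbb R^{I\times J},\quad \boldsymbol c_r\in\mathbb R^K.$$

The ground truth is $\boldsymbol x^\natural=\boldsymbol h(\boldsymbol z^\natural)$, where $\boldsymbol z^\natural$ is drawn from a prior. The $N$ sensors report

$$\boldsymbol y_n=\boldsymbol x^\natural_{\ell_n}+\boldsymbol w_n,\qquad \boldsymbol w_n\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_K),\quad n\in[N]. \tag{2}$$

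The locations $\varOmega=(\ell_1,\ldots,\ell_N)$ are drawn uniformly from $[IJ]$, either without replacement, as in [1], or with replacement. The variables $\boldsymbol z^\natural,\varOmega,\boldsymbol w_1,\ldots,\boldsymbol w_N$ are independent. The data are $\mathcal D=(\varOmega,\boldsymbol y_1,\ldots,\boldsymbol y_N)$.

A *sampler* uses fresh randomness to draw $\hat{\boldsymbol z}\sim p'(\cdot\mid\mathcal D)$ and returns $\hat{\boldsymbol x}=\boldsymbol h(\hat{\boldsymbol z})$. It is *perfect* if $p'(\cdot\mid\mathcal D)$ is the true posterior $p(\cdot\mid\mathcal D)$. The task is to bound $\Pr(\|\boldsymbol x^\natural-\hat{\boldsymbol x}\|\ge\epsilon)$, where the probability is over all of this randomness.

### B. Existing Analyses of Posterior Sampling

Earlier analyses take one of two routes.

The first route, introduced in [2], is based on testing. In [1], the signal set is divided into Voronoi cells. For each cell, Bayes' rule bounds the failure probability by the overlap between a "near" and a "far" mixture of measurement distributions. A threshold test then bounds the overlap, and its two error probabilities are controlled by Serfling's inequality and a noncentral chi-square tail bound. The framework of [2] has also been extended to general operators [3], optimized sensor placement [4], and one-bit measurements [5]. The works [2]–[5] allow Wasserstein mismatch in the prior, which is not considered here.

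The second route uses the fact that the truth and a posterior sample are identically distributed given the data. This is known as the Nishimori identity in statistical physics [6]. Russo and Van Roy [7] combine it with least-squares confidence sets to analyze Thompson sampling. Jalal et al. [8] show that if some estimator has error at most $\epsilon$ with probability $1-\delta$, then posterior sampling has error at most $2\epsilon$ with probability at least $1-2\delta$. This route leaves an auxiliary estimator to be constructed and analyzed, at half the target error.

Our argument is closest to the second route and borrows its symmetry. It applies the symmetry directly to a difference of residuals, so no estimator or confidence set is needed. Exponential moments of loss differences are themselves a standard tool; see [9] and, for matrix completion, [10].

## III. Proposed Approach

All of the probabilistic work is in the following bound, which does not use the factor structure.

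**Proposition 1.** *Let $\tau,\epsilon>0$. Suppose that $\boldsymbol x^\natural$ takes values in a subset of $[-\tau,\tau]^{IJK}$ that has an $(\epsilon/4)$-net $\mathbb M$. Then a perfect sampler satisfies*

$$\Pr\big(\|\boldsymbol x^\natural-\hat{\boldsymbol x}\|\ge\epsilon\big)\le|\mathbb M|\,e^{-N/C_0(\tau,\epsilon)},\qquad C_0(\tau,\epsilon)\triangleq\frac{\max\{100\tau^2,\ 320\sigma^2/K\}}{\epsilon^2}.$$

For the proof, define the scaled residual of a candidate map $\boldsymbol b$ by

$$L(\boldsymbol b)\triangleq\lambda\sum_{n=1}^N\|\boldsymbol y_n-\boldsymbol b_{\ell_n}\|^2,\qquad \lambda\triangleq\frac1{\max\{5\tau^2,\ 16\sigma^2/K\}}.$$

With this choice, $1/C_0(\tau,\epsilon)=\lambda\epsilon^2/20$.

### A. Main Proof

Clipping the points of $\mathbb M$ to $[-\tau,\tau]^{IJK}$ preserves the net property, so we assume that they lie in this cube. Let $\pi(\boldsymbol x)$ be the point of $\mathbb M$ nearest to $\boldsymbol x$, with ties broken in a fixed order. Set

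$$F\triangleq\{\|\boldsymbol x^\natural-\hat{\boldsymbol x}\|\ge\epsilon\},\qquad \Delta\triangleq L(\pi(\boldsymbol x^\natural))-L(\pi(\hat{\boldsymbol x})).$$

Given $\mathcal D$, the maps $\boldsymbol x^\natural$ and $\hat{\boldsymbol x}$ are independent and identically distributed. Exchanging them therefore preserves the law of $(\boldsymbol x^\natural,\hat{\boldsymbol x},\mathcal D)$. The exchange leaves $F$ unchanged and turns $\Delta$ into $-\Delta$. Since $e^{\Delta}+e^{-\Delta}\ge2$,

$$\Pr(F)\le\mathbb E\Big[\mathbb 1(F)\,\frac{e^{\Delta}+e^{-\Delta}}2\Big]=\mathbb E\big[\mathbb 1(F)\,e^{\Delta}\big]. \tag{3}$$

Both maps are almost surely within $\epsilon/4$ of their net points. On $F$, the net point $\pi(\hat{\boldsymbol x})$ is thus at distance at least $3\epsilon/4$ from $\boldsymbol x^\natural$. Summing over its possible values gives

$$\Pr(F)\le\sum_{\boldsymbol b\in\mathbb M}\mathbb E\Big[\mathbb 1\big(\|\boldsymbol x^\natural-\boldsymbol b\|\ge3\epsilon/4\big)\,e^{L(\pi(\boldsymbol x^\natural))-L(\boldsymbol b)}\Big]. \tag{4}$$

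The sample $\hat{\boldsymbol x}$ does not appear on the right side of (4). Condition on $\boldsymbol x^\natural=\boldsymbol x$ and apply Lemma 1 below with $\boldsymbol a=\pi(\boldsymbol x)$. Each summand is at most $e^{-N\lambda\epsilon^2/20}$, which proves Proposition 1. ∎

### B. Exponential Moment under Fiber Sampling

**Lemma 1.** *Fix $\boldsymbol x,\boldsymbol a,\boldsymbol b\in[-\tau,\tau]^{IJK}$ with $\|\boldsymbol x-\boldsymbol a\|\le\epsilon/4$ and $\|\boldsymbol x-\boldsymbol b\|\ge3\epsilon/4$. If the data follow (2) with $\boldsymbol x^\natural=\boldsymbol x$, then*

$$\mathbb E\,e^{L(\boldsymbol a)-L(\boldsymbol b)}\le e^{-N\lambda\epsilon^2/20}.$$

*Proof:* Put $u_\ell=\lambda\|\boldsymbol x_\ell-\boldsymbol a_\ell\|^2$ and $v_\ell=\lambda\|\boldsymbol x_\ell-\boldsymbol b_\ell\|^2$. Both lie in $[0,4/5]$, because $4\lambda\tau^2\le4/5$. A sensor at location $\ell$ with noise $\boldsymbol w$ contributes

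$$u_\ell-v_\ell+\frac{2\lambda}K\,\boldsymbol w^\top(\boldsymbol b_\ell-\boldsymbol a_\ell)$$

to $L(\boldsymbol a)-L(\boldsymbol b)$. This contribution is Gaussian, with mean $u_\ell-v_\ell$ and variance

$$\frac{4\lambda^2\sigma^2}K\|\boldsymbol b_\ell-\boldsymbol a_\ell\|^2\le\frac{8\lambda\sigma^2}K(u_\ell+v_\ell)\le\frac{u_\ell+v_\ell}2.$$

Let $f_\ell$ be the expectation of its exponential, which equals $\exp(\text{mean}+\text{variance}/2)$. By convexity, $e^t\le1+2t$ and $e^{-t}\le1-t/2$ for $t\in[0,1]$. Hence

$$f_\ell\le e^{5u_\ell/4}\,e^{-3v_\ell/4}\le\Big(1+\frac52u_\ell\Big)\Big(1-\frac38v_\ell\Big)\le1+\frac52u_\ell-\frac38v_\ell.$$

By (1), the average $\bar f$ of $f_1,\ldots,f_{IJ}$ satisfies

$$\bar f\le1+\lambda\epsilon^2\Big(\frac52\cdot\frac1{16}-\frac38\cdot\frac9{16}\Big)=1-\frac7{128}\lambda\epsilon^2\le e^{-\lambda\epsilon^2/20}.$$

The noise is independent across sensors, so

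$$\mathbb E\,e^{L(\boldsymbol a)-L(\boldsymbol b)}=\mathbb E_\varOmega\prod_{n=1}^Nf_{\ell_n}\le\bar f^{\,N}\le e^{-N\lambda\epsilon^2/20}. \tag{5}$$

With replacement, the first inequality in (5) is an equality. Without replacement, it is Maclaurin's inequality [11, Theorem 52], also a case of [12, Theorem 4]. We recall its proof. If $f_i<\bar f<f_j$, replace this pair by $\bar f$ and $f_i+f_j-\bar f$. This keeps the pair's sum and increases its product. The expectation over $\varOmega$ has the form $\alpha_0+\alpha_1(f_i+f_j)+\alpha_2f_if_j$ with $\alpha_2\ge0$, so it does not decrease. After at most $IJ$ such steps, every value equals $\bar f$. ∎

## IV. Recoverability of Posterior Sampling

We now specialize Proposition 1 to the factor model of [1].

**Assumption 1.** *There are constants $\gamma_{\rm s},\gamma_{\rm c}>0$ such that, under the prior, $\|\boldsymbol S_r\|_{\rm F}\le\gamma_{\rm s}$ and $\|\boldsymbol c_r\|_2\le\gamma_{\rm c}$ for all $r\in[R]$.*

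Let $\mathbb X$ be the set of maps $\boldsymbol h(\boldsymbol z)$ whose factors obey these bounds. Define $\tau_{\rm x}\triangleq R\gamma_{\rm s}\gamma_{\rm c}$ and $\epsilon_0\triangleq2\tau_{\rm x}/\sqrt{IJK}$. The sample complexity in [1] is expressed through

$$\Lambda\triangleq(IJ+K)R\log\frac{12R(\gamma_{\rm s}+\gamma_{\rm c})}{\sqrt{IJK}\,\epsilon}+IJR\log\gamma_{\rm s}+KR\log\gamma_{\rm c},$$

$$C(\tau,\epsilon)\triangleq\max\Big\{\frac{512\tau^4}{\epsilon^4},\ \frac{32\sigma^2(\epsilon^2+8\sigma^2+64\tau^2)}{K\epsilon^4}\Big\}.$$

**Fact 1.** *Every $\boldsymbol x\in\mathbb X$ has $\|\boldsymbol x\|_2\le\tau_{\rm x}$, so $\mathbb X\subseteq[-\tau_{\rm x},\tau_{\rm x}]^{IJK}$. If $0<\epsilon\le\epsilon_0$, then $\mathbb X$ has an $(\epsilon/4)$-net with at most $e^\Lambda$ points. In particular, $\Lambda\ge0$ in this range.*

*Proof:* See Appendix A.

### A. Perfect Sampler Case

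**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, and let $\epsilon\in(0,4\tau_{\rm x}/3)$ and $\delta\in(0,1)$. If*

$$N\ge C(\tau_{\rm x},\epsilon)\Big(\Lambda+\log\frac8\delta\Big), \tag{6}$$

*then a perfect sampler achieves $\|\boldsymbol x^\natural-\hat{\boldsymbol x}\|_2/\sqrt{IJK}<\epsilon$ with probability at least $1-\delta$.*

*Proof:* See Appendix B.

### B. Imperfect Sampler Case

The TV distance between two distributions is the supremum, over events, of the difference between the probabilities they assign.

**Theorem 2** ([1, Theorem 2]). *Let Assumption 1 hold. Suppose that ${\rm TV}(p'(\cdot\mid\mathcal D),p(\cdot\mid\mathcal D))\le\varepsilon_{\rm TV}$ for every $\mathcal D$, and that $\hat{\boldsymbol x}$ lies within Euclidean distance $\kappa\ge0$ of $\mathbb X$. Let $\epsilon\in(0,4(\tau_{\rm x}+\kappa)/3)$ and $\delta\in(0,1)$. If*

$$N\ge C(\tau_{\rm x}+\kappa,\epsilon)\Big(\Lambda+\log\frac8\delta\Big), \tag{7}$$

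*then $\|\boldsymbol x^\natural-\hat{\boldsymbol x}\|_2/\sqrt{IJK}<\epsilon$ with probability at least $1-\varepsilon_{\rm TV}-\delta$.*

*Proof:* See Appendix B.

### C. Sharpening Sample Complexity

**Corollary 1.** *Theorems 1 and 2 remain true under either or both of the following changes.*

*(a) If ${\rm rank}(\boldsymbol S_r)\le r_{\rm s}$ for all $r$ under the prior, then $\Lambda$ may be replaced by*

$$\Lambda_{\rm lr}\triangleq R\big((I+J+1)r_{\rm s}+K\big)\log\frac{12R(\gamma_{\rm s}+\gamma_{\rm c})}{\sqrt{IJK}\,\epsilon}+Rr_{\rm s}(I+J+1)\log(3\gamma_{\rm s})+RK\log\gamma_{\rm c}.$$

*(b) If the entries of $\boldsymbol x^\natural$ are bounded in magnitude by $\tau>0$ (one may always take $\tau=\tau_{\rm x}$), then (6) and (7) may be replaced by*

$$N\ge\frac{\max\{100\tau^2,\ 320\sigma^2/K\}}{\epsilon^2}\Big(\Lambda+\log\frac1\delta\Big). \tag{8}$$

*In this case every $\epsilon>0$ is allowed, and the condition involving $\kappa$ is not needed.*

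*Proof:* See Appendix C.

Part (a) is [1, Corollary 1]. Part (b) is the improvement that the new proof provides.

**Remark 1.** Part (b) matters because (6) is very conservative. If $\epsilon>\epsilon_0$, any two points of $\mathbb X$ are already closer than $\epsilon$. If $\epsilon\le\epsilon_0$, then $C(\tau_{\rm x},\epsilon)\ge32(IJK)^2$, so (6) asks for more than $IJ$ sensors. For distinct locations, (6) can therefore hold only when the conclusion of Theorem 1 is automatic. The cause is that $\tau_{\rm x}$ bounds the Euclidean norm of the whole map but is used as a bound on single entries.

Proposition 1 does not rely on this degeneracy, and it is informative under sparse sampling. For example, suppose all factor entries lie in $[0,1]$ and ${\rm rank}(\boldsymbol S_r)\le r_{\rm s}$. Take $\gamma_{\rm s}=\sqrt{IJ}$, $\gamma_{\rm c}=\sqrt K$ and $\tau=R$. As $I=J$ grows with $R,K,r_{\rm s},\sigma,\epsilon,\delta$ fixed, parts (a) and (b) together require only $O(I\log I)$ of the $I^2$ locations.

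**Remark 2.** As in [1], the results take $\varepsilon_{\rm TV}$ as given and assume uniformly drawn locations. They do not establish that a particular diffusion algorithm attains a small $\varepsilon_{\rm TV}$.

## V. Conclusion

The recoverability of radio map tensors by posterior sampling follows from the symmetry inequality (3) and one Gaussian exponential moment. These two steps replace the mixture decomposition, the hypothesis test, and both tail inequalities of the original proof. They yield the guarantees of [1] in full, with an improved dependence on the target accuracy.

## Appendix A: Proof of Fact 1

The triangle inequality gives $\|\boldsymbol h(\boldsymbol z)\|_2\le\sum_r\|\boldsymbol S_r\|_{\rm F}\|\boldsymbol c_r\|_2\le\tau_{\rm x}$.

The net is built factor by factor, as in [13], from the usual volume bound. That bound says that if $0<\rho\le\gamma$, any subset of a ball of radius $\gamma$ in a $d$-dimensional normed space contains a $\rho$-net of itself with at most $(3\gamma/\rho)^d$ points. To see this, take a maximal subset with pairwise distances greater than $\rho$. The balls of radius $\rho/2$ around its points are disjoint and lie in a ball of radius $3\gamma/2$.

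Set

$$\rho\triangleq\frac{\sqrt{IJK}\,\epsilon}{4R(\gamma_{\rm s}+\gamma_{\rm c})}.$$

The condition $\epsilon\le\epsilon_0$ gives $\rho\le\gamma_{\rm s}\gamma_{\rm c}/(2(\gamma_{\rm s}+\gamma_{\rm c}))\le\min\{\gamma_{\rm s},\gamma_{\rm c}\}$. Round each $\boldsymbol S_r$ and $\boldsymbol c_r$ to points $\boldsymbol S_r'$ and $\boldsymbol c_r'$ of Euclidean $\rho$-nets inside their respective balls. Then

$$\|\boldsymbol h(\boldsymbol z)-\boldsymbol h(\boldsymbol z')\|_2\le\sum_{r=1}^R\big(\|\boldsymbol S_r-\boldsymbol S_r'\|_{\rm F}\|\boldsymbol c_r\|_2+\|\boldsymbol S_r'\|_{\rm F}\|\boldsymbol c_r-\boldsymbol c_r'\|_2\big)\le R\rho(\gamma_{\rm s}+\gamma_{\rm c})=\frac{\sqrt{IJK}\,\epsilon}4.$$

There are at most $(3\gamma_{\rm s}/\rho)^{IJR}(3\gamma_{\rm c}/\rho)^{KR}=e^\Lambda$ choices of $\boldsymbol z'$. ∎

## Appendix B: Proof of Theorems 1–2

Theorem 1 is the case $\kappa=\varepsilon_{\rm TV}=0$ of Theorem 2, so assume (7).

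Consider first a perfect sampler. Its output has the same law as $\boldsymbol x^\natural$, so both lie in $\mathbb X$ almost surely. By Fact 1, its error is at most $\epsilon_0$, and it cannot fail if $\epsilon>\epsilon_0$. If $\epsilon\le\epsilon_0$, then $\tau_{\rm x}^2/\epsilon^2\ge1/4$, and hence

$$C(\tau_{\rm x}+\kappa,\epsilon)\ge C(\tau_{\rm x},\epsilon)\ge\frac{\max\{128\tau_{\rm x}^2,\ 512\sigma^2/K\}}{\epsilon^2}\ge C_0(\tau_{\rm x},\epsilon).$$

Since $\Lambda\ge0$, condition (7) gives $N/C_0(\tau_{\rm x},\epsilon)\ge\Lambda+\log(8/\delta)$. Proposition 1 with the net of Fact 1 then bounds the failure probability by $\delta/8$.

For a general sampler, condition on $(\boldsymbol z^\natural,\mathcal D)$. Failure means that $\hat{\boldsymbol z}$ falls in the fixed set $\{\boldsymbol z:\|\boldsymbol x^\natural-\boldsymbol h(\boldsymbol z)\|\ge\epsilon\}$. The probabilities of this set under $p'(\cdot\mid\mathcal D)$ and $p(\cdot\mid\mathcal D)$ differ by at most $\varepsilon_{\rm TV}$. After averaging, the failure probability exceeds that of the perfect sampler by at most $\varepsilon_{\rm TV}$. ∎

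## Appendix C: Proof of Corollary 1

As in Appendix B, it suffices to treat a perfect sampler with $\epsilon\le\epsilon_0$. That reduction does not involve $\kappa$.

*(a)* Only the net for the spatial factors changes, and we follow [14, Lemma 3.1]. Let $q=\min\{r_{\rm s},I,J\}$. Write $\boldsymbol S_r=\boldsymbol U\,{\rm diag}(\boldsymbol s)\boldsymbol V^\top$, where $\boldsymbol U$ and $\boldsymbol V$ have $q$ orthonormal columns and $\|\boldsymbol s\|_2\le\gamma_{\rm s}$.

With $\rho$ as in Appendix A, round $\boldsymbol s$ within its ball to Euclidean accuracy $\rho/3$. Round $\boldsymbol U$ and $\boldsymbol V$ within the matrices with orthonormal columns to accuracy $\rho/(3\gamma_{\rm s})$, measured by the largest Euclidean column norm. Made one at a time, each of the three replacements moves the product by at most $\rho/3$ in Frobenius norm. The result $\boldsymbol S_r'$ thus satisfies $\|\boldsymbol S_r-\boldsymbol S_r'\|_{\rm F}\le\rho$ and $\|\boldsymbol S_r'\|_{\rm F}\le\gamma_{\rm s}$.

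By the volume bound, $\boldsymbol S_r'$ takes at most $(9\gamma_{\rm s}/\rho)^{(I+J+1)q}$ values. The construction of Appendix A now gives an $(\epsilon/4)$-net of the low-rank maps of size at most

$$(9\gamma_{\rm s}/\rho)^{(I+J+1)r_{\rm s}R}\,(3\gamma_{\rm c}/\rho)^{KR}=e^{\Lambda_{\rm lr}}.$$

Appendix B applies with this net.

*(b)* Under (8), Proposition 1 bounds the failure probability by $e^{\Lambda-N/C_0(\tau,\epsilon)}\le\delta$. With the net from part (a), the same holds for $\Lambda_{\rm lr}$. ∎
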